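\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V^N}
\newcommand{\Vd}{\mathcal V^N_{\rm dist}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title[Distributed controls under stiff pairwise interaction]{Distributed controls under arbitrarily stiff all-to-all pairwise interaction through controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ cooperating diffusions in $\R^d$ with quadratic control costs, whose controls interact through convex radial pair costs. We ask how much is lost by using distributed controls when the pair costs are arbitrarily stiff, hard constraints $|a^i-a^j|\le c$ included. Their slopes are assumed to be comparable from one pair to another. For independent initial states and a separable, convex, Lipschitz, $C^1$ terminal cost, we bound the loss, uniformly in the stiffness, by a constant times $N^{-4/(d+3)}$ if $d\le4$, $N^{-1/2}\log N$ if $d=5$, and $N^{-2/(d-1)}$ if $d\ge6$. These rates are optimal in this class, except possibly for the logarithm. The upper bounds extend to terminal costs with cross derivatives of mean field size when the initial variances are bounded. The proof combines an a priori bound on the forces between agents with a chaining argument over convex bodies.
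\end{abstract}
\maketitle

\section{Introduction}
Large populations of devices that share a physical network are often coupled through their actions. In a power grid, the network limits how far these actions may differ. Such a limit is commonly modelled by a steep penalty. An approximation result for the penalized model says something about the limit itself only if it survives as the penalty becomes infinitely steep.

We study this issue in the model of Devey \cite{Dev25}. Agent $i\in\{1,\dots,N\}$ has a state in $\R^d$ which evolves according to
\begin{equation}\label{eq:state}
dX^i_t=\alpha^i(t,X_t)\,dt+dW^i_t,\qquad X^i_0=Z^i,
\end{equation}
where the initial states and the Brownian motions are all independent. The agents jointly minimize
\[
J(\alpha)=\E\Big[\int_0^T\Big(\frac1{2N}\sum_i|\alpha^i_t|^2+f^N(\alpha_t)\Big)dt+g^N(X_T)\Big],
\]
where $\alpha_t=\alpha(t,X_t)$ and
\begin{equation}\label{eq:f}
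f^N(a)=f_0\Big(\frac1N\sum_ia^i\Big)+\frac1{N^2}\sum_{i<j}h_{ij}(|a^i-a^j|).
\end{equation}
We compare two classes of controls.

\smallskip\noindent\textbf{Full-information controls:} $\mathcal A$ consists of the Borel feedbacks for which \eqref{eq:state} is strongly well posed and $\E\int_0^T|\alpha_t|^2dt<\infty$.

\smallskip\noindent\textbf{Distributed controls:} $\mathcal A_{\rm dist}\subset\mathcal A$ consists of the feedbacks of the form $\alpha^i(t,x^i)$ for which each of the $N$ decoupled equations is strongly well posed.

\smallskip
The corresponding values are $\V=\inf_{\mathcal A}J$ and $\Vd=\inf_{\mathcal A_{\rm dist}}J$.

\medskip\noindent\textbf{Near-Optimality of Distributed Controls}\\
For a smooth convex cost of an aggregate, S\'eguret et al.\ \cite{SAB23} showed that decentralization costs $O(1/N)$. Jackson and Lacker \cite{JL25} treated heterogeneous convex interactions through the states, and bounded $\Vd-\V$ in terms of the cross derivatives of the costs. Devey \cite{Dev25} carried their method over to the interaction \eqref{eq:f} and obtained a bound $M/\sqrt N$. Her constant grows with the first and second derivatives of the $h_{ij}$. It diverges when $h_{ij}$ is replaced by $\lambda h_{ij}$ and $\lambda\to\infty$, and the estimate gives no information about constraints. Distributed equilibria of games with interaction through controls are studied in \cite{LM26}.

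\medskip\noindent\textbf{Rates that Depend on the Dimension}\\
In mean field control with costs that are only Lipschitz in the law of the states, the optimal convergence rate is $N^{-1/d}$ for $d\ge3$; see \cite{DDJ24,Mun26}. Those results need no convexity, but their constants depend on the Lipschitz norms of the costs, and the controls do not interact.

The exponents that we find are familiar from statistics. They are those of the squared error of the least squares estimator of a convex body from noisy values of its support function \cite{GKM06,Gun12,KRG20}, and they come from the metric entropy of convex bodies \cite{Dud74,Bro76}. The link is easy to see for the constraints $|a^i-a^j|\le c$. A central planner then chooses a convex body of diameter at most $c$ after seeing the states, and projects each preferred control onto it. Identical distributed agents have to agree on the body in advance.

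\medskip\noindent\textbf{Our work and contribution}\\
We ask whether distributed controls remain nearly optimal \emph{uniformly in the stiffness of the pair costs}, and at what rate. We assume that the slopes of the $h_{ij}$ are comparable from one pair to another. Without some such condition the gap need not vanish (Remark \ref{rmk:matching}). We assume no smoothness or growth. For a separable convex Lipschitz terminal cost, and under the remaining conditions of Assumption \ref{hyp}, we prove that $\Vd-\V\le C\rho_d(N)$, where
\[
\rho_d(N):=\begin{cases}N^{-4/(d+3)},&1\le d\le4,\\ N^{-1/2}\log N,&d=5,\\ N^{-2/(d-1)},&d\ge6.\end{cases}
\]
We also prove matching lower bounds, up to the logarithm when $d=5$. Thus for $d\le4$ the dependence on the stiffness can be removed while the exponent $1/2$ is improved. For $d\ge6$, no bound of order $N^{-1/2}$ is uniform in the stiffness.

For a general pair cost the optimal control is no longer a projection onto a convex body, and the main difficulty is to show that the exponents are nevertheless the same. We first prove that the pair forces on an agent are bounded in average magnitude, although optimality only bounds their resultant. We then write each pair cost as a superposition of hinge functions and split each hinge between its two agents, using the support function of the set of controls. By the force bound, outside a small exceptional set the pieces depend on this support function alone, up to a prescribed error.

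\medskip\noindent\textbf{Outline of the paper.} Section 2 contains the hypotheses and the two theorems. Section 3 introduces the Hamiltonians and proves the geometric estimates on their optimizers. The theorems are proved in Section 4.

\section{Hypotheses and Main Theorems}
Let $N\ge2$, and let $Z^i$ have law $\mu^i\in\mathcal P_2(\R^d)$. We write $\mathbb F^i=(\mathcal F^i_t)$ for the augmented filtration of $(Z^i,W^i)$, and $\mathbb F=(\mathcal F_t)$ for the joint one. The closed ball of radius $r$ centred at $0$ in $\R^d$ is $B_r$. On $(\R^d)^N$ and on $\R^N$ we use the normalized product and norm
\[
\langle a,b\rangle=\frac1N\sum_ia^i\cdot b^i,\qquad\|a\|^2=\langle a,a\rangle .
\]
We put $\kappa=(d-1)/2$ and $h_{ji}=h_{ij}$.

\begin{assumption}\label{hyp}
\begin{enumerate}
\item The function $f_0$ is convex and $C^1$, and $Df_0$ is bounded and $K_0$-Lipschitz.
\item The function $g^N$ is convex and $C^1$, with $|D_ig^N|\le C_G/N$ for some $C_G>0$. For $j\ne i$, $D_ig^N$ is $\gamma_{ij}$-Lipschitz in $x^j$. We set $L=C_G+\|Df_0\|_\infty$.
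\item Each $h_{ij}:[0,\infty)\to[0,\infty]$ is convex, nondecreasing and lower semicontinuous, with $h_{ij}(0)=0$.
\item Let $h'_{ij}$ be the right derivative, taken to be $+\infty$ from the right endpoint of the domain onwards. There is $\Lambda\ge1$ such that
\begin{equation}\label{eq:comp}
h'_{ij}\le\Lambda(1+h'_{kl})\quad\text{on }[0,2L],\qquad\text{for all }i\ne j,\ k\ne l.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{rmk}
Condition \eqref{eq:comp} holds for $h_{ij}=w_{ij}h+k_{ij}$, where $h$ and the $k_{ij}$ are as in item (3), $1\le w_{ij}\le\Lambda$, and $k_{ij}'\le\Lambda$ on $[0,2L]$. The function $h$ is otherwise arbitrary and may depend on $N$.
\end{rmk}

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d,L,\Lambda,K_0$.

\begin{thm}\label{thm:upper}
Under Assumption \ref{hyp},
\[
0\le\Vd-\V\le CT\rho_d(N)+3TN\sum_{i\ne j}\gamma_{ij}^2\big(\Var(\mu^j)+dT+L^2T^2\big).
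\]
\end{thm}

The last term vanishes if $g^N$ is separable. It is $O(1/N)$ if $\gamma_{ij}=O(N^{-2})$ and the initial variances are bounded. No Poincar\'e inequality is required.

\begin{thm}\label{thm:lower}
Let $f_0=0$ and $g^N(x)=\frac1N\sum_iG(x^i)$. Let every $h_{ij}$ equal $0$ on $[0,2]$ and $+\infty$ on $(2,\infty)$. There is $c=c(d,T)>0$ such that the following hold for all $N\ge2$.
\begin{enumerate}
\item For every $d\ge1$ there are a smooth convex $G\ge0$, with $|DG|\le3$ and $D^2G\le3I$, and a finitely supported law $\mu^1=\dots=\mu^N$, both depending on $N$, such that
\[\Vd-\V\ge cN^{-4/(d+3)}.\]
\item If $d\ge2$, $G(x)=3\sqrt{1+|x|^2}$ and $\mu^i=\delta_0$, then
\[\Vd-\V\ge cN^{-2/(d-1)}.\]
\end{enumerate}
Both bounds remain true for $h_{ij}=\lambda h_0$, where $h_0\ge0$ is any $C^2$ convex function vanishing exactly on $[0,2]$, once $\lambda$ is large enough in terms of $N$ and the data.
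\end{thm}

\begin{rmk}
If $h_0''$ is bounded, the penalized examples satisfy Assumption 2.1 of \cite{Dev25}, and $D_{ij}g^N=0$ for $i\ne j$. In comparing with \cite[Theorem 2.5]{Dev25}, we read its condition on $D_{ij}g^N$ for $i\neq j$ only, as in \cite{JL25}.

We leave two points open. One is whether the logarithm is needed when $d=5$. The other is the best rate for $d\in\{2,3,4\}$ when the initial variances stay bounded, since the laws in (1) have large variance.
\end{rmk}

\section{Preliminary Results}
Let $\mathbb A$ be the set of $\mathbb F$-progressive processes with values in $B_L^N$. Let $\mathbb A_{\rm dist}$ be the subset on which each $\alpha^i$ is $\mathbb F^i$-progressive. The truncation in the next proof is that of \cite[Lemma 3.9]{Dev25}.

\begin{lem}\label{lem:open}
We have $\V=\min_{\mathbb A}J$ and $\Vd=\min_{\mathbb A_{\rm dist}}J$, and both minimizers are unique.
\end{lem}
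\begin{proof}
The functional $J$ is strictly convex, lower semicontinuous on $L^2$ and finite at $0$, which gives existence and uniqueness.

Take the control process generated by a feedback and project each coordinate onto $B_L$. The pair terms do not increase. The quadratic term decreases by at least $\frac LN\sum_i\E\int(|\alpha^i_t|-L)_+dt$, and the terms in $f_0$ and $g^N$ together increase by at most this amount.

Conversely, let $\alpha\in\mathbb A$. By the mimicking theorem \cite[Corollary 3.7]{BS13}, the equation with drift $b(t,x)=\E[\alpha_t\mid X_t=x]$ has a weak solution with the same one-time marginals as $X$. Since $b$ is bounded, this equation is strongly well posed \cite{Ver81}. Jensen's inequality gives $J(b)\le J(\alpha)$. If $\alpha\in\mathbb A_{\rm dist}$, then by independence $b^i$ can be taken to depend on $(t,x^i)$ only.
\end{proof}

We next recall the two Hamiltonians of \cite{Dev25}, with the momenta multiplied by $N$.

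\begin{defn}
Let $Q(a,y)=\frac12\|a\|^2+f^N(a)+\langle a,y\rangle$ and $H(y)=-\min_aQ(a,y)$, with minimizer $\hat a(y)$. For a random vector $y$ with independent coordinates in $B_{C_G}$, let
\[
\mathcal H(y)=-\min\big\{\E Q(a,y):a^i\in L^2\text{ is a function of }y^i\big\},
\]
with minimizer $\check a(y)$, and let $\Gamma(y)=\E H(y)-\mathcal H(y)$.
\end{defn}

By the same truncation, $\hat a(y)$ and $\check a(y)$ take values in $B_L^N$. Strong convexity gives
\begin{equation}\label{eq:sc}
\tfrac12\E\|\hat a(y)-\check a(y)\|^2\le\Gamma(y).
\end{equation}
Suppose that the $y^i$ are measurable for independent $\sigma$-fields $\mathcal G^i$. By Jensen's inequality, $\mathcal H(y)$ is unchanged if $a^i$ is allowed to be $\mathcal G^i$-measurable. Among such $y$, both $\mathcal H$ and $\E H$ are therefore $L$-Lipschitz for the norm $(\E\|y\|^2)^{1/2}$.

\begin{lem}\label{lem:mono}
Let $h^n_{ij}\uparrow h_{ij}$ pointwise, all these functions being as in Assumption \ref{hyp}(3). Then each of $\Gamma(y)$ and $\Vd-\V$ is at most the lower limit of the same quantity for $(h^n_{ij})$.
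\end{lem}
\begin{proof}
The full-information minimum for $h^n$ is at most that for $h$. The distributed minimizers for $h^n$ are bounded, so they have a weak limit point in $L^2$, which is distributed. By weak lower semicontinuity, its cost for any fixed $h^k$ is at most the limit of the distributed minima. Let $k\to\infty$ and use monotone convergence.
\end{proof}

Extend $h'_{ij}$ by $0$ to $(-\infty,0)$, and set
\[
\omega=\min_{i\ne j}h'_{ij},\qquad M=\begin{cases}N^{9/10},&d\in\{2,3,4\},\\N,&\text{otherwise.}\end{cases}
\]

\begin{defn}
The pair costs are \emph{regular} if all $h'_{ij}$ are finite and continuous on $\R$ and $\omega(2L)\le M$. In that case let $F_{ij}(z)=h'_{ij}(|z|)z/|z|$, with $F_{ij}(0)=0$. Probability measures $\nu^1,\dots,\nu^N$ on $B_L$ are \emph{balanced} if
\[
\Big|\frac1N\sum_{j\ne i}\int F_{ij}(a-b)\,\nu^j(db)\Big|\le2L\qquad\text{for all $i$ and all }a\in\supp\nu^i .
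\]
\end{defn}

For regular costs, with $\nu^j$ the law of $\check a^j$, the optimality condition for $\check a$ is
\begin{equation}\label{eq:foc}
\check a^i+y^i+\E\Big[Df_0\Big(\frac1N\sum_k\check a^k\Big)\Big|\,y^i\Big]+\frac1N\sum_{j\ne i}\int F_{ij}(\check a^i-b)\,\nu^j(db)=0.
\end{equation}
Since $F_{ij}$ is continuous, these laws are balanced. In the same way, the Dirac masses at $\hat a^1,\dots,\hat a^N$ are balanced for every value of $y$. The next lemma shows that a balanced family cannot contain large forces that cancel.

\begin{lem}\label{lem:tension}
Let the costs be regular and satisfy \eqref{eq:comp}, and let $(\nu^i)$ be balanced. Set $\nu=\frac1N\sum_i\nu^i$, $A=\supp\nu$ and $R(a)=\max_{b\in A}|a-b|$. There is $C_1=C_1(d,L,\Lambda)$ such that
\begin{align}
\int\omega(|a-b|)\,\nu(db)&\le C_1&&\text{for all }a\in A,\label{eq:tension}\\
\int\omega(R(a)-\varepsilon)\,\nu(da)&\le C_1\varepsilon^{-\kappa}&&\text{for all }\varepsilon>0.\label{eq:far}
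\end{align}
\end{lem}
\begin{proof}
Add to the balance condition the term $j=i$, with $h'_{ii}=\omega$. Its norm is at most $M/N\le1$. Hence for each $a\in A$ there is a function $w_a$ with
\begin{equation}\label{eq:bal}
\begin{gathered}
\Big|\int_{b\ne a}w_a(b)\frac{a-b}{|a-b|}\,\nu(db)\Big|\le L':=2L+1,\\
\omega(|a-b|)\le w_a(b)\le\Lambda\big(1+\omega(|a-b|)\big).
\end{gathered}
\end{equation}
We may assume that $D=\diam A>0$. Take $a_\pm\in A$ at distance $D$. For $b\in A$, the inequality $|b-a_\mp|\le D$ reads $(a_\pm-b)\cdot(a_\pm-a_\mp)\ge\frac12|a_\pm-b|^2$. So \eqref{eq:bal} gives
\[
\int\omega(|a_\pm-b|)\frac{|a_\pm-b|}{2D}\,\nu(db)\le L'.
\]
Every $b$ is at distance at least $D/2$ from $a_+$ or from $a_-$. Adding the two inequalities yields $\omega(D/2)\le8L'$.

Now define
\[
\Theta_k=\sup_{a\in A}\int_{|a-b|^2\ge kD^2/8}\omega(|a-b|)\,\nu(db).
\]
As $\Theta_9=0$, \eqref{eq:tension} will follow from $\Theta_k\le C(1+\Theta_{k+1})$. Fix $a\in A$ and a unit vector $e$, and let
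\[
A_e=\Big\{b\in A\setminus\{a\}:\ |a-b|^2\ge\tfrac{kD^2}8,\ \Big|\frac{a-b}{|a-b|}-e\Big|\le\tfrac18\Big\}.
\]
Suppose that some $a'\in A$ satisfies $|a'-a|\ge D/2$ and $(a'-a)\cdot e\ge0$. For $b\in A_e$ we then have $(a'-a)\cdot(a-b)\ge-|a'-a|D/8$, so that
\[
|a'-b|^2\ge|a-b|^2+|a'-a|\big(|a'-a|-D/4\big)\ge|a-b|^2+D^2/8 .
\]
Hence $\int_{A_e}\omega(|a-b|)\nu(db)\le\Theta_{k+1}$. If there is no such $a'$, then every $b\in A$ with $(a-b)\cdot e\le0$ has $|a-b|<D/2$, and so $w_a(b)\le\Lambda(1+8L')$. The component of \eqref{eq:bal} along $e$ then gives
\[
\tfrac78\int_{A_e}\omega(|a-b|)\,\nu(db)\le L'+\Lambda(1+8L').
\]
Summing over $e$ in a $\frac18$-net of the sphere proves the recursion.

For \eqref{eq:far} we may assume $\varepsilon\le2L$. We use the classical approximation of farthest points by a net of directions (cf.\ \cite{Dud74,AMS92}). Let $E$ be a $\sqrt{\varepsilon/L}$-net of the sphere with $|E|\le C\varepsilon^{-\kappa}$, and let $b_e$ minimize $e\cdot b$ over $A$. Given $a\in A$, let $b\in A$ be farthest from $a$, and let $e\in E$ be nearest to $(a-b)/R(a)$. Then
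\[
|a-b_e|\ge e\cdot(a-b)\ge\Big(1-\frac\varepsilon{2L}\Big)R(a)\ge R(a)-\varepsilon .
\]
Thus $\omega(R(a)-\varepsilon)\le\sum_{e\in E}\omega(|a-b_e|)$. Integrate in $a$ and apply \eqref{eq:tension} at each $b_e$.
\end{proof}

The last lemma of this section reduces the diameter of a set while moving only those points that have a distant partner.

\begin{lem}\label{lem:round}
Let $A\subset\R^d$ be compact and convex, let $R(a)=\max_{b\in A}|a-b|$, and let $r>0$. There is a $1$-Lipschitz map $\Pi:A\to A$ such that $\diam\Pi(A)\le r$ and $|\Pi a-a|\le8(R(a)-r)_+$.
\end{lem}
\begin{proof}
Let $D=\diam A$, and suppose first that $r\ge\frac45D$. By Jung's theorem there is $z\in A$ with $R(z)\le D/\sqrt2$. The set $A'=\{a\in A:R(a)\le r\}$ is compact and convex, contains $z$, and has diameter at most $r$. Let $\Pi$ be the projection onto $A'$. If $R(a)>r$, the convexity of $R$ on the segment $[a,z]$ gives
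\[
|\Pi a-a|\le\frac{R(a)-r}{R(a)-R(z)}\,|a-z|\le8(R(a)-r).
\]
In general, choose $D=r_0>r_1>\dots>r_n=r$ with $r_k\ge\frac45r_{k-1}$. Apply this construction successively with $r_1,\dots,r_n$, each time to the image of the preceding set. After $k$ steps, the image of $a$ is within $\min(R(a),r_k)$ of every point of the current set. Its total displacement is therefore at most
\[
8\sum_k\big(\min(R(a),r_{k-1})-r_k\big)_+=8(R(a)-r)_+.\qedhere
\]
\end{proof}

\section{Proofs of the Main Theorems}
\subsection{A first estimate for $\Vd-\V$}
Let $\alpha$ be optimal in $\mathbb A_{\rm dist}$, with state $X$, and set
\[
Y^i_t=\E[ND_ig^N(X_T)\mid\mathcal F_t],\qquad\bar Y^i_t=\E[ND_ig^N(X_T)\mid\mathcal F^i_t].
\]
The process $\bar Y/N$ is the adjoint process of the distributed maximum principle of \cite{JL25}. As in \cite{Dev25}, we separate the error due to the Hamiltonian from the error due to the momenta.

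\begin{lem}\label{lem:dyn}
Under items (1)--(3) of Assumption \ref{hyp},
\begin{equation}\label{eq:dynup}
\Vd-\V\le2\int_0^T\Gamma(\bar Y_t)\,dt+T\,\E\|Y_T-\bar Y_T\|^2 .
\end{equation}
If moreover $g^N(x)=\frac1N\sum_iG(x^i)$ with $D^2G\le C_GI$, then
\begin{equation}\label{eq:dynlow}
\Vd-\V\ge\frac1{4(1+C_GT)}\int_0^T\Gamma(\bar Y_t)\,dt .
\end{equation}
\end{lem}
\begin{proof}
Let $\alpha'\in\mathbb A_{\rm dist}$. In the inequality $J(\alpha+s(\alpha'-\alpha))\ge J(\alpha)$, bound the running cost by convexity, divide by $s$ and let $s\downarrow0$. This gives
\[
\E\int_0^TQ(\alpha_t,\bar Y_t)\,dt\le\E\int_0^TQ(\alpha'_t,\bar Y_t)\,dt.
\]
Take $\alpha'_t=\check a(\bar Y_{t_k})$ on the intervals $[t_k,t_{k+1})$ of a grid whose mesh tends to $0$. As $t\mapsto\bar Y_t$ is continuous in $L^2$, the right-hand side tends to $-\int_0^T\mathcal H(\bar Y_t)dt$. Hence $\alpha_t=\check a(\bar Y_t)$ for almost every $t$. Note also that $\E\langle\alpha_t,Y_t-\bar Y_t\rangle=0$.

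For $\beta\in\mathbb A$, the convexity of $g^N$ now gives
\[
J(\alpha)-J(\beta)\le\E\int_0^T\big(Q(\alpha_t,Y_t)-Q(\beta_t,Y_t)\big)dt\le\int_0^T\big(\E H(Y_t)-\mathcal H(\bar Y_t)\big)dt .
\]
The gradient of $H$ for $\langle\cdot,\cdot\rangle$ is $-\hat a$, which is $1$-Lipschitz. By \eqref{eq:sc},
\begin{align*}
\E H(Y_t)-\E H(\bar Y_t)&\le\E\langle\alpha_t-\hat a(\bar Y_t),Y_t-\bar Y_t\rangle+\tfrac12\E\|Y_t-\bar Y_t\|^2\\
&\le\Gamma(\bar Y_t)+\E\|Y_t-\bar Y_t\|^2 .
\end{align*}
Since $Y-\bar Y$ is an $\mathbb F$-martingale, \eqref{eq:dynup} follows.

In the separable case $Y=\bar Y$. Put $\beta_t=\hat a(Y_t)$. For $s\in[0,1]$, convexity, Taylor's formula and \eqref{eq:sc} yield
\[
J(\alpha+s(\beta-\alpha))-J(\alpha)\le(-s+s^2C_GT)\int_0^T\Gamma(Y_t)\,dt .
\]
The choice $s=1/(2+2C_GT)$ gives \eqref{eq:dynlow}.
\end{proof}

\subsection{Bound for $\Gamma$}
\begin{prop}\label{prop:static}
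Under Assumption \ref{hyp}, $\Gamma(y)\le C\rho_d(N)$ for every random vector $y$ with independent coordinates in $B_{C_G}$.
\end{prop}

The proof uses three lemmas.

\begin{lem}\label{lem:reg}
It suffices to prove Proposition \ref{prop:static} for regular costs.
\end{lem}
\begin{proof}
The functions $r\mapsto\int_0^1\min\{n,h'_{ij}(r-s/n)\}\,ds$ are continuous and nondecreasing, vanish at $0$, and satisfy \eqref{eq:comp}. Their primitives increase to $h_{ij}$. By Lemma \ref{lem:mono}, we may thus assume that the $h'_{ij}$ are finite and continuous on $\R$.

If $\omega(2L)>M$, choose $r_0\in(0,2L)$ with $\omega(r_0)=M$, and define regular costs $\tilde h_{ij}\le h_{ij}$ by $\tilde h'_{ij}(r)=h'_{ij}(\min(r,r_0))$. They satisfy \eqref{eq:comp} and agree with $h_{ij}$ on $[0,r_0]$. Let $\tilde\Gamma$ be their gap and $\check a$ their distributed optimizer. Let $\nu$ and $R$ be associated with the laws of the $\check a^i$ as in Lemma \ref{lem:tension}.

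Apply Lemma \ref{lem:round} to the convex hull of $\supp\nu$, with $r=r_0$. The control $(\Pi\check a^i)_i$ is distributed, and
\[
h_{ij}(|\Pi\check a^i-\Pi\check a^j|)=\tilde h_{ij}(|\Pi\check a^i-\Pi\check a^j|)\le\tilde h_{ij}(|\check a^i-\check a^j|).
\]
The other terms of $Q$ increase by at most $\frac{2L}N\sum_i|\Pi\check a^i-\check a^i|$. By \eqref{eq:far}, $\nu(R>r_0+\varepsilon)\le C_1\varepsilon^{-\kappa}/M$. Therefore
\[
\Gamma\le\tilde\Gamma+C\int_0^{2L}\min\{1,\varepsilon^{-\kappa}/M\}\,d\varepsilon .
\]
The integral is $O(1/M)$ for $d\le2$, $O(\log M/M)$ for $d=3$, and $O(M^{-1/\kappa})$ for $d\ge4$. With our choice of $M$, it is $O(\rho_d(N))$ in every case.
\end{proof}

For the rest of this subsection the costs are regular. We write $\check a=\check a(y)$, $\hat a=\hat a(y)$, $\nu^i$ for the law of $\check a^i$, and
\[
\tau_{ij}=h'_{ij}(|\check a^i-\check a^j|),\qquad\bar\tau_i=\frac1N\sum_{j\ne i}\tau_{ij},\qquad e_{ij}=\frac{\check a^i-\check a^j}{|\check a^i-\check a^j|}.
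\]
The vector $e_{ij}$ is only used when $\tau_{ij}>0$. Given $\check a^i$, the variable $\bar\tau_i$ is a sum of independent terms in $[0,2\Lambda M/N]$. By \eqref{eq:tension}, its conditional mean is at most $B/2$, where $B:=2\Lambda(1+C_1)$. The variance formula and Bernstein's inequality give
\begin{equation}\label{eq:rows}
\E\|\bar\tau\|^2\le C,\qquad\mathbb P\big(\max_i\bar\tau_i>B\big)\le Ne^{-cN/M}.
\end{equation}

For $m>0$ let $r_{ij}(m)=\inf\{r\ge0:h'_{ij}(r)>m\}\in[0,\infty]$. Then $r_{ij}(m)<s$ if and only if $m<h'_{ij}(s)$, so that
\begin{equation}\label{eq:layer}
h_{ij}(s)=\int_0^\infty(s-r_{ij}(m))_+\,dm .
\end{equation}
For $v\in B_L^N$ and a unit vector $e$, let $S_v(e)=\max_ke\cdot v^k$ and $R^i_v=\max_k|v^i-v^k|$. To a function $S$ on the sphere we associate the \emph{threshold}
\[
\theta_S(e,r)=\min\Big\{r-S(-e),\ \frac{r+S(e)-S(-e)}2\Big\}.
\]
The map $S\mapsto\theta_S$ is $1$-Lipschitz for the uniform norm. We write $\theta^v=\theta_{S_v}$. For $b\in B_L$, with $e=(\check a^i-b)/|\check a^i-b|$, define
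\[
\Phi^v_{ij}(b)=\int_0^{h'_{ij}(|\check a^i-b|)}\Big(\max\big\{e\cdot v^i,\theta^v(e,r_{ij}(m))\big\}-e\cdot\check a^i\Big)dm,
\]
which is $0$ when $b=\check a^i$.

\begin{lem}\label{lem:split}
Let $v\in B_L^N$ and $\delta=v-\check a$. For $i\ne j$, $b\in B_L$, $|e|=1$ and $r\ge0$,
\begin{gather}
h_{ij}(|v^i-v^j|)-h_{ij}(|\check a^i-\check a^j|)\ge\Phi^v_{ij}(\check a^j)+\Phi^v_{ji}(\check a^i),\label{eq:s1}\\
\Phi^v_{ij}(b)\ge F_{ij}(\check a^i-b)\cdot\delta^i,\qquad|\Phi^v_{ij}(\check a^j)|\le\tau_{ij}(|\delta^i|+|\delta^j|),\label{eq:s2}\\
(e\cdot v^i-\theta^v(e,r))_+\le(R^i_v-r)_+.\label{eq:s3}
\end{gather}
\end{lem}
\begin{proof}
By definition, $\theta^v(e,r)\le r+e\cdot v^k$ for every $k$, and $\theta^v(e,r)+\theta^v(-e,r)\le r$. Checking the four possible sums, we obtain
\[
\max\{e\cdot v^i,\theta^v(e,r)\}+\max\{-e\cdot v^j,\theta^v(-e,r)\}\le\max\{|v^i-v^j|,r\}.
\]
By \eqref{eq:layer}, the left-hand side of \eqref{eq:s1} is at least
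\[
\int_0^{\tau_{ij}}\big(\max\{|v^i-v^j|,r_{ij}(m)\}-e_{ij}\cdot(\check a^i-\check a^j)\big)dm,
\]
and \eqref{eq:s1} follows.

The first inequality in \eqref{eq:s2} is immediate. If $m<\tau_{ij}$, then $r_{ij}(m)<e_{ij}\cdot(\check a^i-\check a^j)$, so $\theta^v(e_{ij},r_{ij}(m))-e_{ij}\cdot\check a^i\le e_{ij}\cdot\delta^j$. This gives the second.

For \eqref{eq:s3}, if $\theta^v(e,r)=r-S_v(-e)$ we use $e\cdot v^i+S_v(-e)\le R^i_v$. Otherwise $S_v(e)+S_v(-e)<r$, and then $\theta^v(e,r)>S_v(e)\ge e\cdot v^i$.
\end{proof}

By Lemma \ref{lem:tension}, $\hat a$ always belongs to the deterministic compact set
\[
\mathcal C=\Big\{v\in B_L^N:\ \frac1N\sum_i\omega(R^i_v-\varepsilon)\le C_1\varepsilon^{-\kappa}\text{ for all }\varepsilon>0\Big\}.
\]
Fix $I\subset\{1,\dots,N\}$, and let $(\xi_j)$ be independent standard Gaussian variables, independent of $y$. For $j\notin I$ put $\Psi^v_j=\frac1N\sum_{i\in I}\Phi^v_{ij}$, and define
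\begin{gather*}
U(v)=\frac1N\sum_{j\notin I}\xi_j\Psi^v_j(\check a^j),\\
q(v)^2=\frac1N\sum_{i\in I}|v^i-\check a^i|^2,\qquad\mathcal N(v)^2=q(v)^2+\frac1N\sum_{j\notin I}\Psi^v_j(\check a^j)^2 .
\end{gather*}
The symbol $\E_\xi$ denotes expectation with $\check a$ held fixed.

\begin{lem}\label{lem:chain}
If $d\ge5$, then $\E_\xi\sup_{\mathcal C}U\le C(1+\|\bar\tau\|)\rho_d(N)$. If $2\le d\le4$ and $\max_i\bar\tau_i\le B$, then for every $\sigma>0$,
\[
\E_\xi\sup\{U(v):v\in\mathcal C,\ \mathcal N(v)\le\sigma\}\le C\sigma^{1-\kappa/2}N^{-1/2}.
\]
\end{lem}
\begin{proof}
We use three classical facts.
\begin{enumerate}
\item[(F1)] For $d\ge2$, the support functions of the nonempty compact convex subsets of $B_L$ have an $\varepsilon$-net $\mathcal S_\varepsilon$, for the uniform norm on the sphere, with $\log|\mathcal S_\varepsilon|\le C\varepsilon^{-\kappa}$ \cite{Bro76}. We take $\mathcal S_\varepsilon=\{0\}$ if $\varepsilon\ge L$.
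\item[(F2)] Let a centred Gaussian process with standard deviations at most $s$ be indexed by a union of $n$ sets. Its expected supremum exceeds the largest of the $n$ expected suprema by at most $s\sqrt{2\log n}$.
\item[(F3)] For $z_1,\dots,z_n\in\R^{d+2}$, the variable $\sup_O|\sum_j\xi_j\one_O(z_j)|$ has $L^{16}$ norm at most $C\sqrt n$, where $O$ ranges over intersections of two open half-spaces.
\end{enumerate}
Fact (F2) follows from Gaussian concentration. Fact (F3) follows from concentration and Dudley's entropy bound for a Vapnik--Chervonenkis class. See \cite[Chapters 5 and 13]{BLM13}.

\smallskip\noindent\emph{Step 1: the exceptional set.} Let $\pi$ be the measure on $I\times(0,\infty)$ equal to $1/N$ times the product of counting measure and Lebesgue measure. For $v\in\mathcal C$ put
\[
x_v(i,m)=\big(R^i_v-\min_{k\ne l}r_{kl}(m)\big)_+\le2L .
\]
If $x_v(i,m)>\varepsilon$, then $m<\Lambda(1+\omega(R^i_v-\varepsilon))$ by \eqref{eq:comp}. Hence
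\begin{equation}\label{eq:exc}
\pi(x_v>\varepsilon)\le C\varepsilon^{-\kappa}\qquad\text{for all }\varepsilon>0.
\end{equation}

\noindent\emph{Step 2: two fixed thresholds.} For a function $\theta(e,r)$, write $\theta_{ij}(m)=\theta(e_{ij},r_{ij}(m))$, and let $U(v,\theta)$ be defined as $U(v)$ with $\theta$ in place of $\theta^v$. Fix $\theta$ and $\theta'$, and set
\begin{gather*}
\Delta(i,m)=\sup_O\Big|\frac1N\sum_{j\notin I:\,\tau_{ij}>m}\xi_j\one_O\big(e_{ij},\theta_{ij}(m),\theta'_{ij}(m)\big)\Big|,\\
\Delta_i^2=\int_0^\infty\Delta(i,m)^2dm .
\end{gather*}
By Minkowski's inequality and (F3),
\begin{equation}\label{eq:disc}
(\E_\xi\Delta_i^{16})^{1/8}\le\frac C{N^2}\int_0^\infty\#\{j:\tau_{ij}>m\}\,dm=\frac{C\bar\tau_i}N .
\end{equation}
Given $v$ and $v'$, let
\[
u_{ij}(m)=(e_{ij}\cdot v^i-\theta_{ij}(m))_+-(e_{ij}\cdot v'^i-\theta'_{ij}(m))_+ .
\]
For $s>0$, the inequality $z_+-z'_+>s$ means that $z>s$ and $z-z'>s$. So, for fixed $(i,m)$, each set $\{j:\pm u_{ij}(m)>s\}$ is cut out by one of the sets $O$. Suppose that $|u_{ij}(m)|\le\ell(i,m)$ whenever $\tau_{ij}>m$. Writing $\max(z,\theta)=\theta+(z-\theta)_+$ and integrating over the level $s$, we get
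\begin{equation}\label{eq:two}
U(v,\theta)-U(v',\theta')\le\Xi_{\theta,\theta'}+2\int\ell\,\Delta\,d\pi ,
\end{equation}
where $\Xi_{\theta,\theta'}$ is a centred Gaussian variable that does not depend on $v$ or $v'$.

\smallskip\noindent\emph{Step 3: chaining.} Let $\varepsilon_k=2^{-k}\sigma$. For $v\in\mathcal C$, choose $S\in\mathcal S_{\varepsilon_k}$ within $\varepsilon_k$ of $S_v$ and set $\theta^v_k=\theta_S+2\varepsilon_k$. Then $\theta^v+\varepsilon_k\le\theta^v_k\le\theta^v+3\varepsilon_k$. By \eqref{eq:s3},
\begin{equation}\label{eq:vanish}
\big(e_{ij}\cdot v^i-(\theta^v_k)_{ij}(m)\big)_+\le(x_v(i,m)-\varepsilon_k)_+ .
\end{equation}
Group the $v\in\mathcal C$ according to the pair $(\theta^v_{k+1},\theta^v_k)$. Within a group, \eqref{eq:two} applies with $v'=v$ and $\ell=3\varepsilon_k\one_{\{x_v>\varepsilon_{k+1}\}}$. By \eqref{eq:exc} and the Cauchy--Schwarz inequality,
\[
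\int\ell\,\Delta\,d\pi\le C\varepsilon_k^{1-\kappa/2}\Big(\frac1N\sum_{i\in I}\Delta_i^2\Big)^{1/2},
\]
uniformly over the group. There are at most $\exp(C\varepsilon_k^{-\kappa})$ groups, and each increment $U(v,\theta^v_{k+1})-U(v,\theta^v_k)$ has standard deviation at most $3\varepsilon_k\|\bar\tau\|N^{-1/2}$. So \eqref{eq:disc} and (F2) give
\begin{equation}\label{eq:link}
\E_\xi\sup_{v\in\mathcal C}\big(U(v,\theta^v_{k+1})-U(v,\theta^v_k)\big)\le C(1+\|\bar\tau\|)\,\varepsilon_k^{1-\kappa/2}N^{-1/2}.
\end{equation}
Bounding each term by its absolute value, we also have
\begin{equation}\label{eq:end}
\E_\xi\sup_{v\in\mathcal C}|U(v)-U(v,\theta^v_k)|\le3\varepsilon_k\|\bar\tau\| .
\end{equation}

If $d\ge5$, take $\sigma=2L$. By \eqref{eq:vanish}, the centred variable $U(v,\theta^v_0)$ does not depend on $v$. Sum \eqref{eq:link} up to the first $k$ with $2^{-k}\le N^{-1/\kappa}$, and use \eqref{eq:end} there. Since $\kappa\ge2$, with equality only for $d=5$, this proves the first assertion.

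\smallskip\noindent\emph{Step 4: the coarsest scale for $2\le d\le4$.} Now $\frac12\le\kappa<2$, so the bounds \eqref{eq:link} sum to $C\sigma^{1-\kappa/2}N^{-1/2}$. It remains to treat $U(v,\theta^v_0)$ for $v\in\mathcal C$ with $\mathcal N(v)\le\sigma$. Its standard deviation is at most $(1+3B)\sigma N^{-1/2}$. By (F1) and (F2), it is enough to consider a group of such $v$ that share the same $\theta^v_0=\theta$.

Fix $v'$ in the group, and for $v$ in the group let $x=\max(x_v,x_{v'})$. By \eqref{eq:vanish}, inequality \eqref{eq:two} applies with $\theta'=\theta$ and
\[
\ell=\min\{|v^i-v'^i|,x\}\one_{\{x>\sigma\}}\le|v^i-v'^i|^{7/8}x^{1/8}\one_{\{x>\sigma\}}.
\]
From \eqref{eq:exc} and $\kappa>\frac14$ we get $\int_{x>\sigma}x^{1/4}d\pi\le C\sigma^{1/4-\kappa}$. Since $q(v),q(v')\le\sigma$, the Cauchy--Schwarz and H\"older inequalities yield
\begin{align*}
\int\ell\,\Delta\,d\pi&\le C\sigma^{1/8-\kappa/2}\Big(\frac1N\sum_{i\in I}|v^i-v'^i|^{7/4}\Delta_i^2\Big)^{1/2}\\
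&\le C\sigma^{1-\kappa/2}\Big(\frac1N\sum_{i\in I}\Delta_i^{16}\Big)^{1/16}.
\end{align*}
By \eqref{eq:disc}, the last expression has expectation at most $C\sigma^{1-\kappa/2}N^{-1/2}$. As $U(v',\theta)$ is centred, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:static}]
By Lemma \ref{lem:reg} we may take the costs regular. Let $\delta=\hat a-\check a$, and let $\zeta^i$ be $Df_0(\frac1N\sum_k\check a^k)$ minus its conditional expectation given $y^i$. By independence, $\E\|\zeta\|^2\le K_0^2L^2/N$. The convexity of $f_0$ and \eqref{eq:foc} give
\[
Q(\check a,y)-Q(\hat a,y)\le-\tfrac12\|\delta\|^2-\langle\zeta,\delta\rangle+\mathcal R,
\]
where
\begin{align*}
\mathcal R={}&\frac1{N^2}\sum_{i\ne j}\int F_{ij}(\check a^i-b)\cdot\delta^i\,\nu^j(db)\\
&-\frac1{N^2}\sum_{i<j}\big(h_{ij}(|\hat a^i-\hat a^j|)-h_{ij}(|\check a^i-\check a^j|)\big).
\end{align*}
By Young's inequality,
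\begin{equation}\label{eq:basic}
\Gamma\le K_0^2L^2/N+\E\big[\mathcal R-\tfrac14\|\delta\|^2\big].
\end{equation}

\noindent\emph{The case $d=1$.} By convexity, $\mathcal R\le\langle\zeta',\delta\rangle$ with
\[
\zeta'^i=\frac1N\sum_{j\ne i}\Big(\int F_{ij}(\check a^i-b)\,\nu^j(db)-F_{ij}(\check a^i-\check a^j)\Big).
\]
Given $\check a^i$, these terms are independent and centred. So, in every dimension,
\begin{equation}\label{eq:lin}
\Gamma\le\frac{K_0^2L^2}N+\frac1{N^3}\sum_{i\ne j}\E\tau_{ij}^2 .
\end{equation}
For $d=1$ we have $\kappa=0$ and may let $\varepsilon\to0$ in \eqref{eq:far}. Together with \eqref{eq:tension}, this gives
\[
\iint\omega(|a-b|)^2\nu(da)\nu(db)\le C_1\int\omega(R(a))\,\nu(da)\le C_1^2.
\]
Then \eqref{eq:comp} and \eqref{eq:lin} imply $\Gamma\le C/N$.

\smallskip\noindent\emph{Decoupling for $d\ge2$.} By \eqref{eq:s1} and \eqref{eq:s2},
\[
\mathcal R\le\frac1{N^2}\sum_{i\ne j}\Big(\int\Phi^{\hat a}_{ij}\,d\nu^j-\Phi^{\hat a}_{ij}(\check a^j)\Big).
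\]
A sum over $i\ne j$ is four times the average, over all subsets $I$, of the sum over $i\in I$ and $j\notin I$. For a family of functions $u=(u_j)_{j\notin I}$, write
\[
Pu=\frac1N\sum_{j\notin I}\int u_j\,d\nu^j,\qquad P_Nu=\frac1N\sum_{j\notin I}u_j(\check a^j).
\]
By \eqref{eq:basic}, it suffices to show that for each $I$,
\[
\mathcal E:=\E\sup_{v\in\mathcal C}\Big[(P-P_N)\Psi^v-\tfrac1{16}\|v-\check a\|^2\Big]\le C\rho_d(N).
\]
Conditionally on $(\check a^i)_{i\in I}$, the functions $\Psi^v_j$ and the numbers $q(v)$ are deterministic, and the $\check a^j$, $j\notin I$, are independent with laws $\nu^j$.

\smallskip\noindent\emph{The case $d\ge5$.} Drop the negative term and symmetrize. This gives $\mathcal E\le\sqrt{2\pi}\,\E\sup_{\mathcal C}U$, and we conclude by Lemma \ref{lem:chain} and \eqref{eq:rows}.

\smallskip\noindent\emph{The case $2\le d\le4$.} Here we keep the negative term, following the offset method of \cite{LRS15}. Let $\Omega_0=\{\max_i\bar\tau_i\le B\}$. On $\Omega_0$, the symmetric matrix $(\tau_{ij}/N)$ has row sums, and hence operator norm, at most $B$. So \eqref{eq:s2} gives
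\[
|\Psi^v_j(\check a^j)|\le4LB,\qquad\mathcal N(v)^2\le(1+4B^2)\|v-\check a\|^2\qquad\text{on }\Omega_0.
\]
Put $\chi(z)=\min\{z^2,16L^2B^2\}$ and $\lambda=1/(32+128B^2)$. The quantity $q(v)^2+P_N\chi(\Psi^v)$ is bounded by a constant, and it equals $\mathcal N(v)^2$ on $\Omega_0$. Hence
\[
\mathcal E\le C\mathbb P(\Omega_0^c)+\E\sup_{v\in\mathcal C}\big[(P-P_N)\Psi^v-2\lambda P_N\chi(\Psi^v)-2\lambda q(v)^2\big].
\]
With $\psi(z)=z+\lambda\chi(z)$, the bracket equals
\[
(P-P_N)\psi(\Psi^v)-\lambda(P+P_N)\chi(\Psi^v)-2\lambda q(v)^2 .
\]
By Jensen's inequality, we may replace $P$ by the empirical average over an independent copy of $(\check a^j)_{j\notin I}$. Exchange the two copies according to independent signs $\epsilon_j$. The expected supremum is then at most
\[
2\,\E\sup_{v\in\mathcal C}\Big[\frac1N\sum_{j\notin I}\epsilon_j\psi\big(\Psi^v_j(\check a^j)\big)-\lambda P_N\chi(\Psi^v)-\lambda q(v)^2\Big].
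\]
The contraction principle, in the form of \cite{MZ03}, states that
\[
\E\sup_v\Big[\sum_j\epsilon_j\psi(z_j(v))+b(v)\Big]\le\E\sup_v\Big[{\rm Lip}(\psi)\sum_j\epsilon_jz_j(v)+b(v)\Big]
\]
for arbitrary bounded functions $z_j$ and $b$. By Jensen's inequality, we may then replace $\epsilon_j$ by $\xi_j/\E|\xi_j|$. Off $\Omega_0$ we use the bound $|\Psi^v_j(\check a^j)|\le CN$. Altogether, for a constant $K$,
\begin{equation}\label{eq:offset}
\mathcal E\le CN\,\mathbb P(\Omega_0^c)+2\,\E\Big[\one_{\Omega_0}\E_\xi\sup_{v\in\mathcal C}\big(KU(v)-\lambda\mathcal N(v)^2\big)\Big].
\end{equation}
The first term is $O(1/N)$ by \eqref{eq:rows}, since $M=N^{9/10}$.

Let $\eta=N^{-1/(2+\kappa)}$, so that $\eta^2=\rho_d(N)\ge1/N$. On $\Omega_0$, let $U_k$ be the positive part of the supremum of $U$ over $\{v\in\mathcal C:\mathcal N(v)\le2^k\eta\}$. On this set the variances are at most $4^k\eta^2/N\le4^k\eta^4$, and by Lemma \ref{lem:chain} the expected supremum is at most $C2^k\eta^2$. Gaussian concentration gives $\E_\xi U_k^4\le C16^k\eta^8$. Using $(z-s)_+\le z^4/s^3$ for $z\ge0$ and $s>0$, we get
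\[
\E_\xi\sup_{\mathcal C}(KU-\lambda\mathcal N^2)\le K\E_\xi U_0+\sum_{k\ge1}\E_\xi(KU_k-\lambda4^{k-1}\eta^2)_+\le C\eta^2\sum_{k\ge0}4^{-k}.
\]
With \eqref{eq:offset}, this completes the proof.
\end{proof}

\begin{rmk}
If the slopes $h'_{ij}(2L)$ stay bounded, \eqref{eq:lin} gives $\Gamma=O(1/N)$ in every dimension. The slower rates are therefore caused by stiffness.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:upper}}
The lower bound holds because $\mathcal A_{\rm dist}\subset\mathcal A$. The vector $\bar Y_t$ has independent coordinates in $B_{C_G}$, so Proposition \ref{prop:static} bounds the first term of \eqref{eq:dynup} by $CT\rho_d(N)$. The $X^j_T$ are independent, and the Efron--Stein inequality, conditionally on $\mathcal F^i_T$, gives
\[
\E|Y^i_T-\bar Y^i_T|^2\le N^2\sum_{j\ne i}\gamma_{ij}^2\Var(X^j_T).
\]
Finally, $|\alpha^j|\le L$ implies $\Var(X^j_T)\le3(\Var(\mu^j)+dT+L^2T^2)$. \qed

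\subsection{Proof of Theorem \ref{thm:lower}}
Here $C_G=L=3$, and the constants depend on $d$ and $T$. By \eqref{eq:dynlow}, it suffices to bound $\int_0^T\Gamma(\bar Y_t)dt$ from below.

With $p=-y$, the static problem is to minimize $\frac12\|a-p\|^2$ subject to $|a^i-a^j|\le2$. Suppose that the $p^i$ are independent with a common symmetric law. By uniqueness, the $\check a^i$ also have a common symmetric law. They are independent, so the constraint forces $|\check a^i|\le1$. Hence $\check a^i$ is the projection of $p^i$ onto $B_1$. We shall improve on it with full information, using that for unit vectors $u,u'$,
\begin{equation}\label{eq:slack}
|u+u'|\ge\varepsilon\quad\Longrightarrow\quad|u-u'|\le2-\varepsilon^2/4 .
\end{equation}

\smallskip\noindent\emph{Proof of (1).} Let $k=\lceil N^{(d-1)/(d+3)}\rceil\le N$. Choose unit vectors $e_1,\dots,e_k$ such that the $2k$ points $\pm e_l$ are $\varepsilon$-separated, with $\varepsilon=ck^{-1/(d-1)}\le1$ if $d\ge2$ and $\varepsilon=1$ if $d=1$. Let the $p^i$ be uniform on $\{\pm2e_l\}$. Let $n_l$ be the number of agents with $p^i=2e_l$ minus the number with $p^i=-2e_l$. Since $\E n_l^2=N/k$ and $\E n_l^4\le4(N/k)^2$, H\"older's inequality gives $\E|n_l|\ge\frac12\sqrt{N/k}$.

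Put $s=\min\{\varepsilon^2/8,\frac12\sqrt{k/N}\}$, and give an agent with $p^i=\pm2e_l$ the control $\pm e_l+s\,{\rm sign}(n_l)e_l$. Agents with the same $l$ are translated together, and the other pairs are feasible by \eqref{eq:slack}. Comparing with $\check a$, we find
\[
\Gamma(-p)\ge\frac sN\sum_l\E|n_l|-\frac{s^2}2\ge\frac s4\sqrt{\frac kN}\ge cN^{-4/(d+3)}.
\]

To realize this law of momenta, let $G$ be the convolution of $2\max_l|e_l\cdot x|$ with a smooth compactly supported probability density $\varphi$ such that $\int|D\varphi|\le1$. Then $G$ is convex and nonnegative, $|DG|\le2$ and $D^2G\le2I$. Let $\mu^i$ be uniform on $\{\pm re_l\}$. The gradient $DG$ equals $\pm2e_l$ on a ball around $\pm re_l$ whose radius tends to infinity with $r$, and $|X^i_T-Z^i|\le3T+|W^i_T|$. Hence
\[
\sup_t\E\|\bar Y_t-2Z/r\|^2\to0\qquad\text{as }r\to\infty.
\]
Since $\Gamma$ is Lipschitz, (1) holds for $r$ large.

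\smallskip\noindent\emph{Proof of (2).} The problem is invariant under permutations of the agents and under simultaneous orthogonal transformations. By uniqueness, the $\bar Y^i_t$ are independent with a common orthogonally invariant law. Moreover $|X^i_T-W^i_t|\le3T+|W^i_T-W^i_t|$. The form of $DG$ then gives $r=r(d,T)$ such that $|\bar Y^i_t|\ge2$ whenever $|W^i_t|\ge r$. So $\mathbb P(|\bar Y^i_t|\ge2)\ge c$ for $t\in[T/2,T]$.

Fix such a $t$, let $p=-\bar Y_t$, and write $u^j=p^j/|p^j|$ when $p^j\neq0$. Call agent $i$ \emph{free} if $|p^i|\ge2$ and $|u^i+u^j|\ge\varepsilon$ for every $j\ne i$ with $p^j\ne0$. For $\varepsilon=c'N^{-1/(d-1)}$ with $c'$ small, a union bound shows that each agent is free with probability at least $c/2$.

Move every free agent from $\check a^i=u^i$ to $(1+\varepsilon^2/8)u^i$. This is feasible, because \eqref{eq:slack} and convexity give $|\check a^i-\check a^j|\le2-\varepsilon^2/4$ whenever $i$ is free. Each free agent lowers $\frac12|a^i-p^i|^2$ by at least $\varepsilon^2/16$. Hence $\Gamma(\bar Y_t)\ge cN^{-2/(d-1)}$ on $[T/2,T]$, which proves (2).

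\smallskip
Finally, $\lambda h_0$ increases to the hard constraint as $\lambda\to\infty$. The last assertion follows from Lemma \ref{lem:mono}, after halving $c$. \qed

\begin{rmk}\label{rmk:matching}
Condition \eqref{eq:comp} cannot simply be dropped. Let $d=1$ and $f_0=0$, and let $N$ be even. Impose $a^i=a^j$ along a perfect matching and set the other $h_{ij}$ to zero. For $y^i$ uniform on $\{\pm2\}$, feasible distributed controls are constant, so $\mathcal H(y)=0$, whereas $\E H(y)=1$. With $G$ and $\mu^i$ as in the proof of (1), inequality \eqref{eq:dynlow} shows that $\Vd-\V$ stays bounded away from zero.
\end{rmk}

\end{document}
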